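# Secret key-distribution over networks with corrupted sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source key-cast schemes protect their keys when source nodes are observed, but they trust every source to follow the protocol. We ask what remains possible without this trust. The network is acyclic. The adversary observes and overwrites up to $\ell$ non-source nodes and up to $x$ of the sources, $1\le x<|\mathcal S|$, and it cannot look downstream of the node it is corrupting. The terminals of each set must agree, with vanishing error, on a perfectly secret key, which may depend on the attack. We assume that some set has at least two terminals.

We show that the answer depends on the depth of the network. If no directed path contains $\ell+1$ relays, the key-capacity is zero, whatever the connectivity. For the complete layered network of width $d>2\ell$, the key-capacity jumps from zero to exactly $d-2\ell$ at $\ell+1$ layers. This is the capacity with a single trusted source, and it is attained even if all sources but one are corrupted. The same rate is achievable in any network whose nodes are all $d$-vertex connected from a single source, once that source is replaced by untrusted sources and $d(\ell+4)$ untrusted relays. Finally, a complete acyclic network with $14\ell+3$ relays has positive key-capacity, so the least number of relays that allows key-cast is $\Theta(\ell)$.

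**Index Terms:** Multiple Key-Cast, Network Coding, Corrupted Sources, Byzantine Agreement, Perfect Secrecy.

## I. Introduction

In multiple key-cast, sources generate randomness, and each of several terminal sets derives a common secret key from it. The terminals need not recover any particular source symbol. A key can therefore mix the randomness of several sources and stay hidden from each of them [2], [3].

Sayyari and Langberg [1] study this task against an active node-based adversary. Suppose that every node is $d$-vertex connected from a trusted source, and that $\ell$ other nodes are observed and corrupted. They obtain the key-rate $d-2\ell$. With a set $\mathcal S$ of sources, of which $x$ are observed, they obtain

$$\frac{|\mathcal S|-x}{|\mathcal S|}\,(d-2\ell). \tag{1}$$

They exclude the corruption of sources, pointing out that a corrupted source can remove its contribution from their scheme.

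Removing a contribution is harmless if another source is honest. The real danger is that a corrupted source gives different contributions to different parts of the network. It also supplies the hashes with which the relays of [1] detect errors. This leads to our question: *when can terminals agree on a secret key if the sources themselves may be corrupted, and at what rate?*

Our contributions are as follows. The impossibility statements assume a terminal set with at least two members.

1. **Depth is necessary.** One corrupted source forces zero key-capacity unless some directed path contains $\ell+1$ relays (Theorem 1).
2. **That depth gives the full rate in layered networks.** The complete layered network of width $d>2\ell$ has key-capacity exactly $d-2\ell$ as soon as it has $\ell+1$ layers (Theorem 2). One honest source, of unknown identity, is enough. We thus tolerate a stronger adversary than (1) does and lose no factor in rate.
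3. **A trusted source can be replaced.** Every single-source network with $d$-vertex connected nodes, $d>2\ell$, keeps the rate $d-2\ell$ when untrusted sources and $d(\ell+4)$ untrusted relays take the place of its source (Theorem 3).
4. **Linearly many relays suffice.** The layered construction needs $\Omega(\ell^2)$ relays. A complete acyclic network with $14\ell+3$ relays already has positive key-capacity (Theorem 4), although the rate we obtain there is exponentially small in $\ell$.

Section II discusses earlier work, and Section III gives the model. Sections IV–VI state the results with proof sketches, and Section VII concludes. Complete proofs appear in the appendices.

## II. Related Works

### A. Key-cast and network secret sharing

Key-capacity was introduced in [3]. The schemes of [1], [2] pass shares of a symmetric matrix from node to node, following the secret dissemination protocol of [4]. We use the same kind of data flow, written with bivariate polynomials. In all these works the sources follow the protocol. Sources that send inconsistent data appear in distributed encoding [5], where the goal is to recover the data of the honest sources and not to agree on a secret.

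### B. Agreement among parties that speak once

Theorem 1 adapts the chain argument behind the round lower bounds for Byzantine agreement [6]–[8]. In Theorem 2 a layer without corruptions restores agreement, as an honest king does in phase-king protocols [9]. Our task is to do this while keeping the agreed value secret and losing no rate.

Secure computation over layered graphs [11], [12] and randomness generation by parties that speak once [14] assume a broadcast channel, which our networks lack. The closest work without that assumption is by Dettling et al. [13], following an impossibility result of Garay [10]. They construct randomized broadcast across successive committees, with statistical security when fewer than a third of each committee is corrupted. Their adversary has a budget in every committee and ours has a total budget, so the results are incomparable. Our questions concern the exact capacity and the total number of nodes. For the latter, giving each turn of the recursive protocol of [9] to a new node uses $\Theta(\ell\log\ell)$ nodes. We know of no earlier linear bound without setup or broadcast.

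### C. Borrowed tools

We use the robust secret sharing of Rabin and Ben-Or [15]. Nodes with no common hash key compare data on the intersection of independent random samples, as in private-coin equality testing [16]. Theorem 4 combines detectable precomputation [17] with the longest-chain rule [18], which we analyze through Catalan slots [19].

## III. System Model

*a) Network model.* As in [1], the network is a directed acyclic multigraph. The sources $\mathcal S$ have no incoming edges and hold independent randomness. No other node generates randomness. The terminals have no outgoing edges and are partitioned into sets $\mathcal T_1,\dots,\mathcal T_m$. All other nodes are *relays*. At blocklength $N$, each edge carries $N$ symbols of $\mathbb F_q$. A node is *$d$-vertex connected* from $s$ if it is reached from $s$ by $d$ internally disjoint paths, where parallel edges count separately.

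*b) Adversary model.* Fix $\ell\ge0$ and $1\le x<|\mathcal S|$. The adversary is computationally unbounded and knows the code. It corrupts a set $\beta$ with

$$|\beta\cap\mathcal S|\le x,\qquad |\beta\setminus\mathcal S|\le\ell .$$

Nodes outside $\beta$ are *honest*. Nodes act in a topological order. The symbols leaving $v\in\beta$ are an arbitrary function of the adversary's coins and of the information held so far by the nodes of $\beta$ that are not descendants of $v$. The adversary's *view* consists of its coins and all information eventually held by $\beta$. This is the model of [1] with $\ell_{oe}=\ell$ and $\ell_o=\ell_e=0$, except that $\beta$ may contain sources.

*c) Key-codes.* A key-code specifies local encoding functions and an output $K_t\in\mathbb F_q^{\kappa}$ for each terminal $t$. It has error $\epsilon$ if the following hold for every adversary.

- **Reliability:** $\Pr(K_t\ne K_{t'})\le\epsilon$ for all honest $t,t'$ in the same terminal set.
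- **Perfect secrecy:** if $t\in\mathcal T_i$ and $\beta\cap\mathcal T_i=\emptyset$, then $K_t$ is uniform and independent of the view.

We allow the key to depend on the attack. This is unavoidable, since a corrupted source can replace its own randomness.

**Definition 1 (Key-capacity).** The key-capacity $C$ is the supremum of all $R$ such that, for every $\epsilon>0$, some key-code over some finite field has error $\epsilon$ and $\kappa/N\ge R$.

**Definition 2 (Layered network).** The network $\mathcal L(d,L)$ has $L$ layers $V_1,\dots,V_L$ of $d$ relays each. The terminals form the layer $V_{L+1}$. Each source has $d$ parallel edges to each node of $V_1$. Each node of $V_j$ has one edge to each node of $V_{j+1}$.

Every non-source node of $\mathcal L(d,L)$ is $d$-vertex connected from every source, as the multi-source result of [1] requires.

## IV. Key-Cast in Shallow Networks

**Theorem 1 (Depth is necessary).** *Suppose that some terminal set contains two terminals and that no directed path contains $\ell+1$ relays. Then there is an $\epsilon_0>0$, depending only on the network, such that no key-code with $\kappa\ge1$ has error below $\epsilon_0$. In particular, $C=0$. This holds even if the adversary observes nothing and only adds uniform noise at one source and at most $\ell$ relays.*

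*Proof sketch:* We jam the outgoing edges of one source in many small steps, each invisible to one of the two terminals. At every step the jammed relays lie on a single path. Hence the key hardly depends on this source. The same holds for every source, so the key is almost constant. The full proof is in Appendix A. ∎

## V. Multiple Key-Cast at the Full Rate

**Theorem 2 (Layered networks).** *Suppose that some terminal set contains two terminals. For every $1\le x<|\mathcal S|$, the key-capacity of $\mathcal L(d,L)$ is*

$$C=\begin{cases}d-2\ell,&\text{if } L\ge\ell+1\text{ and } d>2\ell,\\ 0,&\text{otherwise.}\end{cases}$$

**Algorithm 1: Multiple key-cast in $\mathcal L(d,L)$, with $k=d-\ell$**

1. Each source deals a random bivariate polynomial to $V_1$. Each $v\in V_1$ adds its shares to obtain a polynomial $y_v$ of degree less than $k$.
2. Each relay $v$ sends an evaluation of $y_v$ to each child. It also sends short random samples of $y_v$ to its children and, secretly, to its grandchildren.
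3. Each later node $w$ uses the samples to select $k$ parents and interpolates $y_w$ from their evaluations. It tells its children which parents are consistent with its selection.
4. Each terminal $t$ extracts its key from $y_t$.

*Proof sketch:* The first layer adds the contributions of all sources without checking them, which avoids the factor in (1). The difficulty is to design one selection rule with two properties. If the previous layer contains no corrupted node, all nodes must select the same parents, however inconsistent the data are. If the honest nodes of the previous layer already share one polynomial, that polynomial must survive $\ell$ errors, although the code has only $\ell$ redundant symbols. No node knows which case it is in.

Given such a rule, one of the $\ell+1$ layers is free of corruptions and creates agreement, and all later layers preserve it. Secrecy holds for every selection of parents, because the honest source's polynomial passes unchanged through any interpolation. The full proof is in Appendix C. ∎

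Next, let $\mathcal G$ be any single-source network. Form $\mathcal G^+$ as follows.

- Delete the source, and add the sources and relays of $\mathcal L(d,\ell+3)$.
- Add $d$ relays called *outlets*. Each has all $2d$ nodes of the last two layers as parents.
- If a node had $b$ edges from the old source, give it one edge from each of $\min\{b,d\}$ distinct outlets.

This adds $d(\ell+4)$ relays, regardless of the size of $\mathcal G$. The adversary may corrupt nodes anywhere in $\mathcal G^+$.

**Theorem 3 (Replacing a trusted source).** *Let $d>2\ell$, and suppose that every non-source node of $\mathcal G$ is $d$-vertex connected from its source. For every $1\le x<|\mathcal S|$, the key-capacity of $\mathcal G^+$ is at least $d-2\ell$.*

*Proof sketch:* The last two layers hold the rows and the columns of one polynomial. The outlets add the two and obtain shares of a symmetric polynomial, which travels through $\mathcal G$ as in [1]. Samples from the last two layers replace the hashes of the trusted source. The full proof is in Appendix D. ∎

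## VI. Multiple Key-Cast with Few Relays

In a *complete acyclic network* the relays are ordered. Each source has an edge to every relay, and each relay has an edge to every later relay and every terminal.

**Theorem 4 (Linearly many relays).** *For every $1\le x<|\mathcal S|$, a complete acyclic network with at least $14\ell+3$ relays has positive key-capacity.*

*Proof sketch:* Many groups of relays try in parallel to deal the keys, together with secret tokens that will serve as signatures. One group is entirely honest. If a dealing is far from consistent, every terminal rejects it. Otherwise its tokens work, and the last $5\ell+1$ relays use them to build a chain of votes on whether to approve it. All terminals use the first approved dealing. The full proof is in Appendix E. ∎

Together with Theorem 1, this shows that when some terminal set has two members, the least number of relays that allows a positive key-rate lies between $\ell+1$ and $14\ell+3$.

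## VII. Conclusion

Connectivity alone cannot protect key-cast from a corrupted source. In complete layered networks, however, the least depth that allows any key already gives the rate of a trusted source.

Two questions remain open. First, the model of [1] also has nodes that are only observed or only jammed. Our codes tolerate such nodes when they are counted in $\ell$, but we do not determine the capacity for mixed budgets. Second, we do not know the best constant in Theorem 4.

## Appendix A: Proof of Theorem 1

Let $t,t'$ be two terminals of one set. Draw an independent uniform word $Z_e$ for each edge $e$. For an edge set $J$, let $K_t(J)$ be the output of $t$ when every $e\in J$ carries $Z_e$ and all nodes otherwise follow the code. Adding uniform noise on $J$ gives the same distribution. If the tails of $J$ include at most one source and at most $\ell$ relays, this is a legal attack.

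Call $J$ and $J'$ *adjacent* if one of $t,t'$ always receives the same symbols under both. For legal adjacent sets, reliability gives $\Pr(K_t(J)\ne K_t(J'))\le2\epsilon$. Write $\mathrm{Out}(v)$ for the set of edges leaving $v$.

**Claim A.1.** *Let $v$ be a source or relay. Suppose that no edge of $J$ leaves $v$ or a descendant of $v$. Then there is a sequence of supersets of $J$, consecutive ones adjacent, from $J$ to $J\cup\mathrm{Out}(v)$. In each of these sets, the tails of the edges outside $J$ lie on one directed path starting at $v$.*

*Proof:* Use induction in reverse topological order. Add the edges $e=(v,w)$ one at a time, and let $J'$ be the current set. If $w$ is a terminal, add $e$ directly, since only $w$ notices.

If $w$ is a relay, apply the claim to $w$ and move from $J'$ to $J'\cup\mathrm{Out}(w)$. Now add $e$, which no terminal notices. Then apply the claim to $w$ and $J'\cup\{e\}$, and follow that sequence backwards to $J'\cup\{e\}$. The additional tails are $v$ and nodes on a path starting at $w$. ∎

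Apply the claim to a source $s$ and $J=\emptyset$. Every set in the sequence is legal, because a path contains at most $\ell$ relays. If $c$ bounds the length of these sequences over all sources, then

$$\Pr\big(K_t(\emptyset)\ne K_t(\mathrm{Out}(s))\big)\le2c\epsilon .$$

The output $K_t(\mathrm{Out}(s))$ does not depend on the randomness of $s$. Resampling that randomness therefore changes $K_t(\emptyset)$ with probability at most $4c\epsilon$. Resampling all sources in turn shows that two independent copies of $K_t(\emptyset)$ differ with probability at most $4c|\mathcal S|\epsilon$. The key is uniform on at least two values, so $\epsilon\ge1/(8c|\mathcal S|)$. ∎

## Appendix B: Samples and Robust Sharing

Let $\delta$ be a small fixed power of $1/3$, let $n$ be large, and let $q\ge n^2$ be a power of $3$. Constants in $O(\cdot)$ depend only on the network and $\ell$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly over adversaries. All union bounds are over $O(1)$ events. The word "first" refers to fixed public orderings. We fix an honest source $s^*$.

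A *packet* is a polynomial in $z$ over $\mathbb F_q$ of degree less than $n$. If $y$ is a packet, a tuple of packets, or a polynomial with packet coefficients, then $y^\lambda$ denotes the result of substituting $z=\lambda$. Fix $\Lambda\subset\mathbb F_q$ with $|\Lambda|=2n$. Then

$$y\ne y'\quad\Longrightarrow\quad y^\lambda\ne y'^{\lambda}\ \text{ for more than $n$ points }\lambda\in\Lambda. \tag{2}$$

A *sample* is a set $P\subseteq\Lambda$ that contains each point independently with probability $\delta$. It is replaced by $\emptyset$ if $|P|>4\delta n$. Drawing it takes $O(n\log(1/\delta))$ ternary digits, which fit in $\delta n$ symbols for large $n$.

A *report* on $y$ is the pair $(P,(y^\lambda)_{\lambda\in P})$ for a fresh sample $P$. It has $O(\delta n)$ symbols. Malformed messages are replaced by default ones, so every received report also has $|P|\le4\delta n$.

**Lemma B.1.** *Let $P$ be the intersection of $O(1)$ independent samples, and let $D\subseteq\Lambda$ be independent of them. W.h.p. both of the following hold.*

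*(a) If $|D|>\sqrt n$, then $D\cap P\ne\emptyset$.*

*(b) If $|D|>n$, then $|D\cap P|>n^{2/3}$.*

*Proof:* W.h.p. no sample is replaced by $\emptyset$. Before replacement, $|D\cap P|$ is binomial with $|D|$ trials and a constant success probability. Apply Chebyshev's inequality. ∎

**Lemma B.2 (Robust sharing [15]).** *Let $d>2\ell$. A message of $n'\ge1$ symbols can be split into $d$ shares of $O(n')$ symbols, using $O(n')$ random symbols, with the following properties. Any $\ell$ shares are independent of the message. If at most $\ell$ shares are altered, in a way that depends on the sharing randomness only through those shares, then the message is recovered except with probability $d^2n'/q$.*

*Proof:* Let $\sigma_1,\dots,\sigma_d$ be Shamir shares of degree $\ell$. For each ordered pair $(i,j)$, put a uniform key $(a,b)$ in share $j$ and the tag $b+\sum_{\tau=1}^{n'}[\sigma_i]_\tau a^\tau$ in share $i$. The keys and tags in any $\ell$ shares reveal nothing beyond their Shamir shares.

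The decoder keeps $\sigma_i$ if at least $\ell+1$ of its tags verify. It therefore keeps all untouched shares. An altered $\sigma_i$ must verify against an untouched key. The element $a$ of that key is hidden by $b$, so this has probability at most $n'/q$ for each pair. ∎

## Appendix C: Proof of Theorem 2

### Converse

If $L\le\ell$, apply Theorem 1. For the rate bound, let $t,t'$ be in one terminal set, and let $K$ be the output of $t'$ when there is no attack.

Corrupt $\min\{\ell,d\}$ nodes of $V_L$. Let them send zeros to $t$ and correct messages to $t'$. Then $t'$ still outputs $K$, so the remaining $(d-\ell)^+$ messages into $t$ determine $K$ with error at most $\epsilon$. By secrecy against a passive adversary, any $\ell$ or fewer of those messages are independent of $K$. Fano's inequality gives

$$\kappa\le(d-2\ell)^+N+h_2(\epsilon)+\epsilon\kappa ,$$

where $h_2$ is the binary entropy function. Letting $\epsilon\to0$ gives $C\le(d-2\ell)^+$.

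From now on, assume $d>2\ell$ and $L\ge\ell+1$, and put $k=d-\ell$.

### Encoding

Give each relay and each terminal set a distinct label in $\mathbb F_q$. Write $\rho_v$ for the label of $v$, where a terminal uses the label of its set.

A *codeword* is a polynomial $F(X,Y)$ with packet coefficients and degree less than $k$ in each variable. For $v\in V_j$, define

$$F[v](X)=\begin{cases}F(\rho_v,X),& j\text{ odd},\\ F(X,\rho_v),& j\text{ even}.\end{cases}$$

For $u,v$ in consecutive layers, $F[u](\rho_v)=F[v](\rho_u)$. Given $k$ relays of one layer, any choice of polynomials $F[u]$ of degree less than $k$ at those relays determines exactly one codeword. The same is true with scalar coefficients.

*Step 1 (Coins).* Each source sends each relay a uniform seed of $O(\delta n)$ symbols. Relays in $V_1$ receive it directly. For other relays, it is shared by Lemma B.2 over $d$ internally disjoint paths. A relay uses the sum of its decoded seeds as its coins.

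*Step 2 (First layer).* Each source $s$ draws a uniform codeword $F_s$. It sends $F_s[v]$ to each $v\in V_1$, using $k$ of its $d$ edges. Node $v$ lets $y_v$ be the sum of the polynomials it receives.

*Step 3 (Forwarding).* A relay $u\in V_j$ sends the packet $y_u(\rho_w)$ to each child $w$. It also sends the following.

- If $j\ge2$, it sends every child the set $B_u\subseteq V_{j-1}$ computed in Step 4.
- It sends one *open report* on $y_u$, the same to every child.
- If $j<L$, it makes a second, independent *sealed report* on $y_u$ and shares it among $V_{j+1}$ by Lemma B.2. Each node of $V_{j+1}$ forwards its share to all of $V_{j+2}$.

### Decoding

*Step 4 (Selection).* Consider $w\in V_{j+1}$. From each $v\in V_j$ it has a packet $\mu_v$ and an open report. If $j\ge2$, it also has the sets $B_v$ and a decoded sealed report from each node of $V_{j-1}$. Write $P_u$ for the sample in the report that $w$ holds from $u$.

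Let $A$ be a $k$-subset of $V_j$ or of $V_{j-1}$, and put $P_A=\bigcap_{u\in A}P_u$. For $\lambda\in P_A$, let $\Phi_A^\lambda$ be the scalar codeword that interpolates the values reported by $A$ at $\lambda$. For $v\in V_j$, define

$$\begin{aligned}a(v,A)&=\big|\{\lambda\in P_A\cap P_v:\ \text{the value reported by $v$ at $\lambda$ is not }\Phi_A^\lambda[v]\}\big|,\\ b(v,A)&=\big|\{\lambda\in P_A:\ \mu_v^\lambda\ne\Phi_A^\lambda[v](\rho_w)\}\big|.\end{aligned}$$

Thus $a$ tests the report of $v$, and $b$ tests the packet that $v$ actually sent to $w$.

A pair $(G,H)$ with $G\subseteq V_{j-1}$, $H\subseteq V_j$ and $|G|,|H|\ge k$ is *admissible* if one of the following holds.

- **Type I:** $G=B_v$ for all $v\in H$.
- **Type II:** $G\subseteq B_v$ for all $v\in H$, and $|G|+|H|\ge2d-\ell$.

An admissible pair is *plausible* if

$$a(v,A)=0\quad\text{and}\quad b(v,A)\le\sqrt n \tag{3}$$

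for every $v\in H$ and every $k$-subset $A$ of $G$ or of $H$. For $j=1$ there are no plausible pairs.

Let $A_w$ consist of the first $k$ nodes of $H$ in the first plausible pair. If there is none, let $A_w$ consist of the first $k$ nodes of $V_j$. Node $w$ defines $y_w$, of degree less than $k$, and the set $B_w$ by

$$y_w(\rho_v)=\mu_v\quad(v\in A_w),\qquad B_w=\{v\in V_j:\ a(v,A_w)\le n^{2/3}\}.$$

*Step 5 (Key).* Choose $c_0=O(1)$ so that all samples drawn, received or decoded by honest nodes always cover at most $c_0\delta n$ points. Fix a set $\Gamma\subseteq\mathbb F_q\setminus\Lambda$ of size $n-\lceil c_0\delta n\rceil$. Fix a set $\Sigma$ of $d-2\ell$ field elements that are not labels. Terminal $t$ outputs

$$K_t=\big(y_t(\sigma)^\gamma\big)_{\sigma\in\Sigma,\ \gamma\in\Gamma}.$$

### Decoding Error Probability

We analyze an *ideal execution*. In it, an honest node that should decode a message shared by an honest node is simply handed that message.

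In this execution, the corrupted nodes that can alter a sharing between honest nodes see at most $\ell$ of its shares. Further shares of a sealed report reach $\beta$ only at descendants of those nodes. By Lemma B.2, real decoding would return the same messages w.h.p. Hence the real and ideal executions coincide w.h.p.

Let $\mathcal H_j$ consist of all $y_u$ and $B_u$ at honest nodes of layers $1,\dots,j$, together with everything sent by corrupted nodes of those layers. The ideal execution has the following property.

> **(I)** The open samples of the honest nodes of $V_j$ and the sealed samples of the honest nodes of $V_{j-1}$ are independent of each other and of $\mathcal H_j$.

To see this, note that the adversary sees at most $\ell$ shares of the seed sent by $s^*$ to an honest relay. These seeds make the coins of honest relays uniform and independent. No $y_u$ or $B_u$ in layers $1,\dots,j$ is computed from the samples in (I). Corrupted nodes in those layers see none of these open reports and at most $\ell$ shares of each of these sealed reports.

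**Claim C.1.** *Any two pairs $(G,H)$ and $(G',H')$ that are admissible at the same node satisfy $|G\cap G'|\ge k$ or $|H\cap H'|\ge k$.*

*Proof:* Since $2k>d$, there is a node $v\in H\cap H'$. If $(G,H)$ has type I, then $G'\subseteq B_v=G$, and so $|G\cap G'|\ge k$. The case in which $(G',H')$ has type I is symmetric. If both have type II, then

$$|G\cap G'|+|H\cap H'|\ge2(2d-\ell)-2d=2k.\qquad∎$$

For $j\ge2$, let $H$ be the set of honest nodes of $V_j$. Say that $V_j$ is *settled on* a codeword $F$ if there is a set $G$ of honest nodes of $V_{j-1}$ such that $(G,H)$ is admissible and $y_u=F[u]$ for all $u\in G\cup H$. For the terminal layer, we require only that $y_t=F[t]$ at all honest terminals.

**Claim C.2.** *If $V_j$ contains no corrupted node, then w.h.p. $V_{j+1}$ is settled on some codeword.*

*Proof:* All nodes of $V_{j+1}$ receive the same sets, the same open reports and the same shares of sealed reports. They therefore agree on admissibility and on all values $a(v,A)$. Only the values $b(v,A)$ can differ between them.

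We show that w.h.p. the first condition in (3) implies the second. If $v\in A$, then $b(v,A)=0$. Otherwise, put

$$D=\{\lambda\in P_A:\ y_v^\lambda\ne\Phi_A^\lambda[v]\}.$$

By (I), the set $D$ is independent of $P_v$. This holds even if $A$ contains corrupted nodes of $V_{j-1}$. We have $a(v,A)=|D\cap P_v|$, and $b(v,A)\le|D|$ at every receiver. By Lemma B.1(a), $a(v,A)=0$ implies $|D|\le\sqrt n$ w.h.p.

Consequently, all honest nodes of $V_{j+1}$ select the same set $A$ and compute the same set $B$. For each $k$-set $A'\subseteq V_j$, let $F_{A'}$ be the codeword with $F_{A'}[u]=y_u$ on $A'$. If $y_v=F_{A'}[v]$, then $a(v,A')=0$. Otherwise (2), (I) and Lemma B.1(b) give $a(v,A')>n^{2/3}$ w.h.p. A union bound over $v$ and $A'$ shows that

$$B=\{v\in V_j:\ y_v=F_A[v]\}\supseteq A.$$

Each honest $w\in V_{j+1}$ has $y_w(\rho_v)=F_A[v](\rho_w)=F_A[w](\rho_v)$ for $v\in A$. Hence $y_w=F_A[w]$. Thus $V_{j+1}$ is settled on $F_A$, through a pair of type I with $G=B$. ∎

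**Claim C.3.** *Let $2\le j\le L$. Except with probability $o(1)$, if $V_j$ is settled on $F$, then so is $V_{j+1}$.*

*Proof:* Let $(G,H)$ witness that $V_j$ is settled. Both this pair and $F$ can be taken to be functions of $\mathcal H_j$. Fix an honest $w\in V_{j+1}$. Every $k$-subset $A$ of $G$ or of $H$ reports correctly, so $\Phi_A^\lambda=F^\lambda$ on $P_A$. In particular, $(G,H)$ is plausible at $w$.

For each $v\in V_j$, define

$$\begin{aligned}D_v&=\{\lambda\in P_v:\ \text{the value reported by $v$ at $\lambda$ is not }F[v]^\lambda\},\\ D'_v&=\{\lambda\in\Lambda:\ \mu_v^\lambda\ne F[v]^\lambda(\rho_w)\}.\end{aligned}$$

These sets are empty for honest $v$, and they are determined by $\mathcal H_j$ for corrupted $v$. For every $A$ as above,

$$a(v,A)=|D_v\cap P_A|,\qquad b(v,A)=|D'_v\cap P_A|.$$

By (I), we may assume that the conclusions of Lemma B.1 hold for all these intersections.

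Let $(G',H')$ be the plausible pair selected by $w$. By Claim C.1, some $k$-set $A$ lies in $G\cap G'$ or in $H\cap H'$. Every $v\in H'$ satisfies (3) for this $A$. It follows that $|D_v|\le\sqrt n$ and $|D'_v|\le n$. By (2), the latter bound forces $\mu_v=F[v](\rho_w)$. Since $A_w\subseteq H'$, we obtain $y_w=F[w]$.

Moreover, $\Phi_{A_w}^\lambda=F^\lambda$ at every point of $P_{A_w}$ outside $\bigcup_{v\in A_w}D_v$. That union has at most $k\sqrt n\le n^{2/3}$ points. Hence every honest node of $V_j$ belongs to $B_w$, that is, $H\subseteq B_w$.

Finally, two consecutive layers of relays contain at least $2d-\ell$ honest nodes. If $j<L$, the set $H$ and the honest nodes of $V_{j+1}$ therefore form a pair of type II. ∎

Since $L\ge\ell+1$, some layer of relays contains no corrupted node. By Claims C.2 and C.3, w.h.p. all later layers are settled on one codeword $F$. Honest terminals of the same set have the same label, so they obtain the same polynomial $F[t]$ and the same key.

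### Rate Analysis

Each edge carries at most one packet and $O(\delta n)$ further symbols. The key-rate is at least

$$\frac{(d-2\ell)(n-\lceil c_0\delta n\rceil)}{n+O(\delta n)}.$$

Taking $\delta$ small and then $n$ large makes the rate approach $d-2\ell$ and the error approach zero.

### Security Proof

We now consider the real execution, including all failure events. Let $t\in\mathcal T_i$ with $\beta\cap\mathcal T_i=\emptyset$. Fix the adversary's coins and all source randomness except $F_{s^*}$. The execution is then a function of $F_{s^*}$.

Let $\Pi\subseteq\Lambda$ be the union of all samples drawn, received or decoded by honest nodes in this execution. Let $W_\Pi$ be the vector space of symmetric codewords $E$ such that

$$E(\rho_v,X)=0\ \ (v\in\beta\setminus\mathcal S),\qquad E^\lambda=0\ \ (\lambda\in\Pi).$$

Replace $F_{s^*}$ by $F_{s^*}+E$, where $E\in W_\Pi$. We claim that only the following change occurs:

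- each honest $y_u$ increases by $E[u]$;
- the polynomial sent by $s^*$ to $v\in V_1$ increases by $E[v]$;
- the packet on each edge $(u,w)$ leaving a relay increases by $E(\rho_u,\rho_w)$.

The proof is by induction in topological order. The stated change is zero on every edge entering or leaving $\beta\setminus\mathcal S$. The adversary thus sees the same symbols and acts as before. Honest reports are unchanged because $E$ vanishes on $\Pi$. Step 4 tests packets only at points of $\Pi$, so $A_w$ and $B_w$ are unchanged. Finally, interpolation from any $k$ parents turns the changes $E(\rho_v,\rho_w)$ into the change $E[w]$.

In particular, $\Pi$ itself is unchanged. The cosets $F_{s^*}+W_\Pi$ therefore partition the set of codewords, and the view is constant on each coset. On a coset, the key changes by the linear function

$$E\longmapsto\big(E(\rho_t,\sigma)^\gamma\big)_{\sigma\in\Sigma,\ \gamma\in\Gamma}. \tag{4}$$

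It remains to show that (4) is onto. Put $p(X)=\prod_{v\in\beta\setminus\mathcal S}(X-\rho_v)$. Let $r(X)$ be a scalar polynomial of degree less than $k-\ell$, and let $g$ be a packet that vanishes on $\Pi$. Then

$$E=p(X)\,p(Y)\,\big(r(X)+r(Y)-r(\rho_t)\big)\,g$$

belongs to $W_\Pi$, and $E(\rho_t,\sigma)^\gamma=p(\rho_t)p(\sigma)r(\sigma)g^\gamma$.

The factors $p(\rho_t)$ and $p(\sigma)$ are nonzero. The values of $r$ on $\Sigma$ are arbitrary, since $|\Sigma|=k-\ell$. The values of $g$ on $\Gamma$ are arbitrary, since $|\Pi|+|\Gamma|\le n$. These images span the key space. Hence $K_t$ is uniform on every coset, and so it is uniform and independent of the view. ∎

## Appendix D: Proof of Theorem 3

### Encoding

Put $L=\ell+3$ and run Steps 1–4 of Appendix C on $V_1,\dots,V_L$. One of the first $\ell+1$ layers contains no corrupted node. Hence w.h.p. there is a codeword $F$ with $y_u=F[u]$ for all honest $u\in V_{L-1}\cup V_L$. Define the symmetric codeword

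$$\widetilde F(X,Y)=F(X,Y)+F(Y,X).$$

Call the outlets and the remaining nodes of $\mathcal G$ *later nodes*, and label them as in Appendix C. Each later node $w$ will recover $y_w=\widetilde F(\rho_w,X)$.

An outlet $w$ receives $y_u(\rho_w)$ from every $u\in V_{L-1}\cup V_L$. These packets form two groups of $d$, which should be evaluations of $F(\rho_w,X)$ and of $F(X,\rho_w)$. The outlet decodes each group and adds the results.

Every other later node $w$ has at least $d$ distinct parents, by the connectivity assumption. Fix $d$ of them. Each such parent $v$ sends $y_v(\rho_w)$, which should equal $\widetilde F(\rho_w,\rho_v)$. These packets form one group.

In addition, every $u\in V_{L-1}\cup V_L$ sends each later node $w$ a fresh report on $y_u$. It does so directly if $w$ is an outlet. Otherwise it uses Lemma B.2 over $d$ internally disjoint paths.

These paths exist by Menger's theorem. After fewer than $d$ nodes other than $u,w$ are deleted, we can walk backwards from $w$ through surviving parents until we reach an outlet. Every outlet is a child of $u$.

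### Decoding

Each packet $\mu$ entering $w$ should equal $\varphi(F)$ for a known $\mathbb F_q$-linear map $\varphi$ that commutes with substituting $z=\lambda$. Define $P_A$ and $\Phi_A^\lambda$ as before, using the reports sent to $w$.

A set $U\subseteq V_{L-1}\cup V_L$ of size $2d-\ell$ *confirms* $\mu$ if $\mu^\lambda=\varphi(\Phi_A^\lambda)$ for every $k$-set $A\subseteq U$ within one layer and every $\lambda\in P_A$.

For each group, $w$ takes the first $U$ that confirms at least $k$ of its packets, and interpolates from the first $k$ confirmed packets. If there is no such $U$, it uses the first $k$ packets. Terminals extract their keys as in Step 5, with $c_0$ enlarged to cover the new samples.

### Decoding Error Probability

Work in the ideal execution, and use induction over the honest later nodes $w$. Packets from honest parents are correct, and each group contains at least $k$ of them. A set $U$ of honest nodes exists and confirms all these packets.

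Conversely, any $U$ contains at least $2d-2\ell=2k$ honest nodes, and hence an honest $k$-set $A$ within one layer. Before $w$ acts, the adversary has seen at most $\ell$ shares of each report sent to $w$. The samples of $A$ are therefore independent of $F$ and of the packets entering $w$. By (2) and Lemma B.1, w.h.p. no wrong packet is confirmed. Thus $y_w=\widetilde F(\rho_w,X)$, and terminals of the same set agree.

### Rate Analysis and Security Proof

The overhead is again $O(\delta n)$ per edge, so the rate approaches $d-2\ell$.

For secrecy, add $E\in W_\Pi$ to $F_{s^*}$ as in Appendix C. All reports and tests are unchanged, and so is the view. Since $E$ is symmetric, $y_w$ increases by $2E(\rho_w,X)$ at every honest later node. The key changes by twice the map (4), which is onto because $q$ is odd. The same coset argument gives perfect secrecy. ∎

## Appendix E: Proof of Theorem 4

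### Encoding

Each source sends a seed directly to each relay, and the relay uses the sum as its coins. The seeds of $s^*$ make the coins of honest relays uniform, independent and private.

Use the first $2\ell+1$ relays as *dealers*, the next $7\ell+1$ as *holders*, and the next $5\ell+1$ as *signers*. Give the holders distinct nonzero labels $\rho_u$, and number the signers $1,\dots,5\ell+1$.

A *chain* is a sequence of pairs (signer, bit) with strictly increasing signers. Let $I$ be the set of all nonempty chains and all terminal sets. A chain is *owned* by its last signer, and a terminal set is owned by each of its members.

For every set $Q$ of $\ell+1$ dealers, run the following *attempt* with independent coins.

*Step 1 (Dealing).* For each $\iota\in I$, each dealer in $Q$ draws a uniform polynomial in $X$ of degree at most $\ell$ with packet coefficients. It sends the evaluation at $\rho_u$ to holder $u$. The holder adds over the dealers and obtains $c_u=(c_{u,\iota})_{\iota\in I}$.

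*Step 2 (Reporting).* Holder $u$ sends each signer and each terminal $v$ a fresh report on $c_u$. It also sends $c_{u,\iota}$ in full for every $\iota$ owned by $v$.

An owner decodes the word $(c_{u,\iota})_u$ to a nearest polynomial of degree at most $\ell$. It does so by subtracting a fixed minimum-weight word from the same coset of the Reed–Solomon code. Adding a polynomial to the received word therefore adds it to the output. The output for a chain is called its *token*.

*Step 3 (Voting).* A set of $\ell+2$ holders *passes* at $v$ if their reported values lie on a polynomial of degree at most $\ell$ at every point common to their samples. Let $\Delta_v$ be the least number of holders whose deletion leaves only passing sets. Signer $j$ votes $\xi_j=1$ if $\Delta_j\le\ell$, and $\xi_j=0$ otherwise.

*Step 4 (Signing).* Node $v$ *accepts* a polynomial $g$ of degree at most $\ell$ as the token of a chain $\pi$ if, for at least $4\ell+1$ holders $u$, the packet $g(\rho_u)$ matches coordinate $\pi$ of the report of $u$ on its entire sample. A chain is *valid* at $v$ if it involves only signers preceding $v$ and comes with an accepted token for each nonempty prefix. The empty chain is always valid.

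Signer $j$ receives one chain from each earlier signer. It selects a longest valid chain and appends $(j,\xi_j)$, obtaining $\pi_j$. It sends $\pi_j$ and the tokens of its prefixes to all later signers and all terminals.

### Decoding

Terminal $t$ selects a longest valid chain. It *approves* the attempt if $\Delta_t\le2\ell$, the chain has at least $2\ell+1$ entries, and most of its first $2\ell+1$ bits are $1$.

It then takes the first approved attempt, or the first attempt if none is approved. From that attempt it takes the decoded polynomial of its terminal set and sets $X=0$. It outputs the values of the resulting packet on a fixed set $\Gamma\subseteq\mathbb F_q\setminus\Lambda$ of size $\lfloor n/2\rfloor$.

Choose $\delta$ so small that the union $\Pi$ of the samples of all honest holders, over all attempts, always has at most $n/2$ points.

### Decoding Error Probability

Fix an attempt. Let $\Delta$ be the least number of honest holders with $c_u\ne f(\rho_u)$, over all tuples $f=(f_\iota)_{\iota\in I}$ of polynomials of degree at most $\ell$.

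Consider an honest signer or terminal $v$. The samples sent to $v$ by honest holders are independent of all honest $c_u$ and of all tokens sent to $v$. By (2) and Lemma B.1, w.h.p. a set of $\ell+2$ honest holders passes exactly when its values $c_u$ lie on one such $f$. If all $(\ell+2)$-subsets of a set have this property, so does the whole set. Therefore

$$\Delta\le\Delta_v\le\Delta+\ell. \tag{5}$$

**Claim E.1.** *Except with probability $o(1)$, the following holds whenever $\Delta\le2\ell$. Each $\pi_j$ sent by an honest signer is valid at all later honest signers and terminals. Moreover, if a chain valid at such a node contains an honest signer $j$, then its prefix ending at $j$ is $\pi_j$.*

*Proof:* There are at least $6\ell+1$ honest holders, so the tuple $f$ attaining $\Delta$ is unique. An owner of $\iota$ receives a word with at most $3\ell$ errors relative to $f_\iota$. The code has distance $6\ell+1$, so the owner recovers $f_\iota$.

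The token $f_\pi$ matches at least $4\ell+1$ honest holders and is always accepted. A polynomial $g\ne f_\pi$ satisfies $g(\rho_u)=c_{u,\pi}$ for at most $\ell+2\ell$ honest holders. By Lemma B.1, w.h.p. it matches no other honest report. It therefore matches at most $4\ell$ reports and is rejected. This proves the first statement.

For the second statement, let $\pi$ be owned by an honest signer $j$, and consider executions with $\Delta\le2\ell$ and $\pi_j\ne\pi$. The set $Q$ contains an honest dealer. Let $p(X)$ be the polynomial of degree at most $\ell$ whose roots are the labels of the corrupted holders, scaled so that $p(0)=1$. Put $g_0=\prod_{\lambda\in\Pi}(z-\lambda)$.

Add $\alpha p(X)g_0$, for $\alpha\in\mathbb F_q$, to that dealer's polynomial for $\pi$. This preserves $\Delta$, all reports, and everything received by corrupted nodes. It changes the token that $j$ decodes for $\pi$, but $j$ does not send that token. All messages sent by signers are therefore unchanged, while $f_\pi$ runs through $q$ distinct values.

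Only $O(1)$ tokens are sent. The probability that such an execution occurs and one of them equals $f_\pi$ is thus $O(1/q)$. Take a union bound over $\pi$. ∎

**Claim E.2.** *Under the conclusion of Claim E.1, the chains selected by the honest terminals share a prefix of length at least $2\ell+1$.*

*Proof:* Let $\eta(j)$ be the number of honest signers minus the number of corrupted signers among $1,\dots,j$. This walk starts at $0$, ends at height at least $3\ell+1$, and has at most $\ell$ downward steps. Hence there is a level $h$ with $2\ell+1\le h\le3\ell+1$ from which it never steps down. Let $i$ be the first time it reaches $h$. Signer $i$ is honest, and

$$\eta(j)<h\le\eta(j')\qquad\text{whenever } j<i\le j'. \tag{6}$$

Each honest signer sends a longer chain than all earlier honest signers, so $|\pi_i|\ge h\ge2\ell+1$.

Suppose that some later honest node selects a chain $\pi$ that does not extend $\pi_i$. Take the first such node $j'$, counting terminals as position $5\ell+2$. Let $j$ be the last honest signer in $\pi$. If there is none, put $j=0$ and let $\pi_0$ be empty.

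The chain $\pi$ extends $\pi_j$, so the choice of $j'$ forces $j<i$. Let $n_{\rm h}$ and $n_{\rm c}$ count the honest and corrupted signers strictly between $j$ and $j'$. The choice of $j$ gives $|\pi|\le|\pi_j|+n_{\rm c}$. The longest-chain rule gives $|\pi|\ge|\pi_j|+n_{\rm h}$. But (6) gives

$$n_{\rm h}-n_{\rm c}=\eta(j'-1)-\eta(j)>0,$$

a contradiction. ∎

Among the first $2\ell+1$ entries of a valid chain, most belong to honest signers. Together with (5), this gives three cases, w.h.p.

- If $\Delta>2\ell$, every honest terminal has $\Delta_t>2\ell$ and does not approve.
- If $\ell<\Delta\le2\ell$, all honest votes are $0$. By Claim E.1, no honest terminal approves.
- If $\Delta\le\ell$, every honest terminal has $\Delta_t\le2\ell$. By Claim E.2, they all make the same decision.

For at least one attempt, $Q$ consists of honest dealers. Then $\Delta=0$, all honest votes are $1$, and the attempt is approved. Thus w.h.p. all honest terminals choose the same approved attempt. It has $\Delta\le\ell$, so terminals of the same set decode the same polynomial.

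### Rate Analysis

The number of attempts and the size of $I$ do not depend on $n$. Hence $N=O(n)$, while $\kappa=\lfloor n/2\rfloor$. The rate stays bounded away from zero as the error vanishes.

### Security Proof

Let $t\in\mathcal T_i$ with $\beta\cap\mathcal T_i=\emptyset$. Take $p$ as in Claim E.1, and let $g$ be any packet that vanishes on $\Pi$. In every attempt, add $p(X)g$ to the polynomial for $\mathcal T_i$ of the first honest dealer in $Q$.

This transformation preserves the distribution of the coins. It changes no report, no chain and nothing in the adversary's view. In particular, $t$ chooses the same attempt. Its received word increases by the evaluations of $p(X)g$, which are zero at corrupted holders. Its key therefore increases by $(g^\gamma)_{\gamma\in\Gamma}$.

Since $|\Pi|+|\Gamma|\le n$, this vector can be chosen arbitrarily. Hence $K_t$ is uniform and independent of the view. ∎
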